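\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\smallskip\noindent\textbf{Proof of #1:}\ }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Losslessness of the Positive Small-Gain Condition up to Multilayer Realization and Its Application to ReLU Recurrent Neural Networks with Prescribed $l_2$ Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove a converse of the ``positive'' small-gain theorem for recurrent neural networks (RNNs) with rectified linear units (ReLUs). That theorem leads to a linear matrix inequality (LMI) which uses only that a ReLU has gain one and a nonnegative output. We show that the LMI is lossless once the realization is free and may have several layers per time step: every stable ReLU RNN with $l_2$ gain below $\gamma$ has exactly the same input-output map as a network that satisfies the LMI at level $\gamma$. The gain bound is assumed to hold from every initial state up to a quadratic term, which is automatic for the standard RNN model with a disturbance on every state. The new network has one more state. Its size is polynomial in the original size, the inverse gain margin, a stability constant, and the logarithmic size of the data. As an application, every fading-memory operator of gain at most $\gamma$ is a uniform limit, on bounded inputs, of networks certified at level $\gamma$. We also show that the converse fails for the standard small-gain condition, and we determine the worst-case depth needed to certify stability to within three layers. The results describe which operators can be certified. They are not a stability test for a given realization.
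\end{abstract}

\section{Introduction}

The bounded real lemma \cite{Rantzer} can be read as a realization theorem. A stable discrete-time linear time-invariant (LTI) system has $l_2$ gain below one if and only if it has a realization whose coefficient matrix is a strict contraction. One norm constraint therefore describes all LTI systems of a given gain. A similar description is desirable for recurrent neural networks (RNNs), which are often trained under a linear matrix inequality (LMI) in order to guarantee their gain \cite{Revay}. One then needs to know which input-output maps the LMI excludes.

For RNNs with rectified linear units (ReLUs), Ebihara et al.\ \cite{Ebihara21} observed that the small-gain theorem needs the gain of the linear part over nonnegative inputs only. They bounded this ``positive'' gain by an LMI with a copositive multiplier and asked for less conservative conditions. Later work introduced further ReLU multipliers \cite{Richardson}, lifting \cite{NooriLift}, the complete set of static quadratic constraints \cite{NooriComplete}, and dynamic multipliers \cite{NooriIQC}. These studies fix the realization and enrich the multipliers. We keep the simple LMI of \cite{Ebihara21} and vary the realization. Two obstacles stand in the way of a converse theorem:
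\begin{itemize}
\item[(i)] The LMI knows very little about the ReLU. Its conclusion remains valid if any neuron is switched off or emits another nonnegative signal of no greater energy. Moreover, the positive gain is never smaller than $1/\sqrt2$ times the standard gain \cite{Ebihara24}, and the standard small-gain condition admits only incrementally stable networks.
\item[(ii)] The LMI provides a quadratic storage function, whereas the storage functions that prove the true gain of an RNN need not be quadratic.
\end{itemize}

We overcome (i) by showing that the factor $\sqrt2$ can be collected once in every layer. This yields an amplifier that draws its energy from a separate supply signal. We overcome (ii) by keeping unspent energy in one additional state. Our results are as follows.
\begin{itemize}
\item A stable ReLU network with gain below $\gamma$, in the sense of Definition~\ref{def:level}, is exactly equivalent to a deeper network that satisfies the LMI at the same $\gamma$. The overhead is polynomial in the quantities listed in Theorem~\ref{th:main}. No lifting or copositive programming is involved, and the certificate reduces to a bound on the spectral norm of one matrix.
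\item On bounded inputs, the same networks approximate all fading-memory operators of gain at most $\gamma$ (Theorem~\ref{th:approx}).
\item Consider a stable RNN of the type studied in \cite{Ebihara21} whose linear part has norm $\mu\ge1$. Depth $\lfloor2\log_2\mu\rfloor+2$ suffices to certify its stability, and this is optimal to within three layers in the worst case. Without positivity, no depth suffices (Theorems~\ref{th:stab} and~\ref{th:lower}).
\item Certifying the gain to relative accuracy $\delta$ can require depth of order $1/\delta$. Our construction attains this order up to logarithms (Theorem~\ref{th:accuracy}).
\end{itemize}

The closest earlier model classes are recurrent equilibrium networks \cite{Revay}, whose guarantees are incremental, and the $l_2$-bounded state-space models of \cite{Massai}. To our knowledge, no LMI-certified class was previously known to contain all ReLU RNNs of a prescribed gain.

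Several ingredients have predecessors. Storing unspent energy is the idea behind passivity observers and energy tanks \cite{Hannaford,Duindam}. Bounding a signal by the output of a stable filter appears in \cite{Furieri}. Approximating the Euclidean norm by a tree of planar rotations goes back to \cite{BenTal}, and our version uses the familiar effect of a chain of slightly rotated polarizers. Activations acting on pairs of signals were used for norm-constrained Lipschitz networks in \cite{Anil}. What is new here is that amplification and energy storage can be built from ReLUs, with arbitrarily small loss, in a form that the LMI of \cite{Ebihara21} verifies.

Our notation is as follows. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $l_2$ norm of a signal and for induced norms. The signal $w_\tau$ equals $w$ up to time $\tau$ and is zero afterwards. The cone of entrywise nonnegative $l_2$ signals is $l_{2+}$, and $\|G\|_{2+}:=\sup\{\|Gw\|_2: w\in l_{2+},\ \|w\|_2=1\}$. The symbol $\ge$ is entrywise, while $\succeq$ and $\prec$ refer to the semidefinite order. The ReLU is $\phi(t):=\max\{t,0\}$, and $\Phi$ applies $\phi$ entrywise. Constants in $O(\cdot)$ are absolute unless stated otherwise.

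\section{ReLU Networks and the Positive Small-Gain Condition}

\subsection{Networks and Their Gain}

By a \emph{network} we mean a system
\begin{equation}
\begin{bmatrix}x(k+1)\\ z(k)\\ y(k)\end{bmatrix}
=M\begin{bmatrix}x(k)\\ w(k)\\ d(k)\end{bmatrix},\qquad
M=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix},\qquad
w(k)=\Phi(z(k)-b).
\label{eq:net}
\end{equation}
It has state $x\in\bbR^n$, input $d\in\bbR^{n_d}$, output $y\in\bbR^{n_y}$, and $m$ neurons with thresholds $b\ge0$. The neurons are divided into $r\ge1$ layers $w^{(1)},\dots,w^{(r)}$, and $D_{11}$ is strictly block lower triangular. Thus the layers are evaluated one after another. We call $r$ the \emph{depth}, and we call the network \emph{static} if $n=0$.

The first equation in \eqref{eq:net} is the \emph{linear part}, and $G_0$ denotes its channel from $w$ to $z$. A network \emph{realizes} the operator $d\mapsto y$ obtained with $x(0)=0$. Networks that realize the same operator are \emph{equivalent}. For example, \emph{rescaling} a neuron, that is, multiplying $z_i,w_i,b_i$ by a positive constant, gives an equivalent network.

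\begin{remark}\label{rem:bias}
Any feedforward ReLU network with arbitrary biases that vanishes at the origin is a static network in this sense. Indeed, subtract from each neuron its value at zero input, and note that $\phi(t+c)-\phi(c)$ equals $\phi(t-|c|)$ for $c\le0$ and $t+\phi(-t-c)$ for $c>0$. Every continuous piecewise affine map with finitely many pieces is a feedforward ReLU network \cite{Arora}. Hence \eqref{eq:net} covers all systems whose state and output maps are of this kind and vanish at the origin.
\end{remark}

\begin{definition}\label{def:level}
A network \emph{achieves level $\gamma$} if there exist $\gamma_0\in(0,\gamma)$ and $\kappa\ge1$ such that, for all $x(0)$, $d$, and $\tau\ge0$,
\begin{equation}
\|y_\tau\|_2^2\le\gamma_0^2N_\tau,\qquad
\|x_{\tau+1}\|_2^2\le\kappa N_\tau,\qquad
\text{where } N_\tau:=\|d_\tau\|_2^2+\kappa|x(0)|^2 .
\label{eq:level}
\end{equation}
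\end{definition}

The model of \cite{Ebihara21}, which we call the \emph{standard RNN}, is the depth-one network
\begin{equation}
x(k+1)=\Lambda x(k)+W_{\rm in}w(k)+v(k),\qquad
w(k)=\Phi(W_{\rm out}x(k)+s(k)),
\label{eq:rnn}
\end{equation}
where $\Lambda$ is Schur stable, $d=(s,v)$, and $y=(W_{\rm out}x,w)$. Its \emph{gain} is the least $\gamma_0$ such that $\|y_\tau\|_2\le\gamma_0\|d_\tau\|_2$ for all $d$ and $\tau$ when $x(0)=0$. It is \emph{finite-gain stable} if the gain is finite. For this model, Definition~\ref{def:level} imposes nothing further.

\begin{lemma}\label{le:standard}
The standard RNN achieves level $\gamma$ if and only if its gain is less than $\gamma$.
\end{lemma}
\begin{proofof}{Lemma~\ref{le:standard}}
Only the ``if'' part needs proof. The input $(s,v)=(0,x_0)$ moves the state from $0$ to $x_0$ in one step. Hence gain $\gamma_0$ implies $\|y_\tau\|_2^2\le\gamma_0^2(\|d_\tau\|_2^2+|x(0)|^2)$ for every initial state. Since $\Lambda$ is Schur stable, $\|x_{\tau+1}\|_2\le c(|x(0)|+\|w_\tau\|_2+\|v_\tau\|_2)$ for some $c$. As $w$ is a part of $y$, \eqref{eq:level} holds for large $\kappa$.
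\end{proofof}

\subsection{Conditions Based on Nonnegativity}

A network satisfies the \emph{positive small-gain condition at level $\gamma$} if $A$ is Schur stable and, for some $\theta\in(0,1)$, the linear part with $x(0)=0$ obeys
\begin{equation}
\|z\|_2^2+\|y\|_2^2\le\theta^2\big(\|w\|_2^2+\gamma^2\|d\|_2^2\big)
\qquad(\forall w\in l_{2+},\ \forall d\in l_2).
\label{eq:psg}
\end{equation}
This implies $\|G_0\|_{2+}<1$. The associated \emph{LMI at level $\gamma$} asks for $P\succeq0$, a diagonal $S\succ0$, and an entrywise nonnegative $Q=Q^T$ such that
\begin{equation}
M^T\diag(P,S,I)M-\diag(P,\,S-Q,\,\gamma^2I)\prec0.
\label{eq:lmi}
\end{equation}
This is the test ``SSG+COP'' of \cite{Ebihara21}, with a performance channel and a feedthrough term added and with $Q$ restricted to the nonnegative cone. The choice $Q=0$ gives the standard scaled small-gain test.

The networks that we construct have the following special form.

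\begin{definition}\label{def:paired}
A network is a \emph{paired network at level $\gamma$} if its neurons form consecutive pairs, each within one layer, and
\begin{equation}
M=K\diag(I,E,\gamma I),\qquad E:=I\otimes[\,1\ \ {-1}\,],\qquad \|K\|_2<1.
\label{eq:paired}
\end{equation}
\end{definition}

\section{Realization of ReLU RNNs with Prescribed $l_2$ Gain}

\subsection{Problem Description}

Given a network that achieves level $\gamma$, we seek an equivalent network that satisfies \eqref{eq:lmi} with the same $\gamma$. The equivalence must be exact, for all inputs and all times, and without delay. We first treat static maps.

\subsection{Basic Results}

A \emph{gate} is a map $(a,a')\mapsto\phi(a-b)-\phi(a'-b')$ with $b,b'\ge0$. The thresholds are zero unless they are inherited from a given network. A single neuron is a gate whose second input is zero. A \emph{circuit} of depth $r$ is a composition
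\[
K_r\circ\Psi_r\circ K_{r-1}\circ\cdots\circ\Psi_1\circ K_0 ,
\]
where each $K_j$ is a matrix with $\|K_j\|_2\le1$, and each $\Psi_j$ applies gates to some disjoint pairs of coordinates and passes on the other coordinates. Its \emph{size} is the number of gates. It is \emph{strict} if $\|K_j\|_2<1$ for all $j$.

Circuits can be connected in series, and in parallel on disjoint inputs. Signals may be rotated, attenuated, discarded, or split isometrically, as in $h\mapsto(h,h)/\sqrt2$. They may not be duplicated.

\begin{lemma}\label{le:circuit}
\begin{itemize}
\item[(a)] Consider a strict circuit $\xi\mapsto\zeta$ with gate inputs $z$ and gate outputs $p$. If $p$ is regarded as a free variable, then the linear map $(p,\xi)\mapsto(z,\zeta)$ has norm less than one. In particular, a strict circuit $(x(k),\gamma d(k))\mapsto(x(k+1),y(k))$ defines a paired network at level $\gamma$.
\item[(b)] If a circuit computes $F$ and $0<\theta<1$, then a strict circuit of the same size and depth computes $\theta F$.
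\item[(c)] Let $F$ be a static network with $m$ neurons, depth $r$, and $\|M\|_2\le L$, where $L\ge1$. Then a circuit of size $m$ and depth $r$ computes $(2L)^{-(r+1)}F$.
\end{itemize}
\end{lemma}
\begin{proofof}{Lemma~\ref{le:circuit}}
(a) Add the $r+1$ inequalities stating that $K_j$ does not increase the squared norm. The coordinates that bypass the gates cancel, which leaves $|z|^2+|\zeta|^2\le|p|^2+|\xi|^2$. Equality forces the argument of every $K_j$ to vanish, so that $(p,\xi)=0$. The last assertion follows from $p=Ew$.

(b) Multiply each $K_j$ by $t:=\theta^{1/(r+1)}$ and the thresholds of layer $j$ by $t^j$.

(c) Carry $\xi$ and all neuron outputs computed so far along the circuit. The linear map that appends $z^{(j)}$ and the zero second inputs has norm at most $\sqrt{1+L^2}\le2L$, and so does the output map. Divide these maps by $2L$ and the thresholds of layer $j$ by $(2L)^j$.
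\end{proofof}

By (c), a circuit can perform any computation at a small enough scale. The next lemma restores the scale, using the energy of a supply signal $h$.

\begin{lemma}[Amplifier]\label{le:amp}
For each integer $l\ge1$, a circuit of size and depth $l$ maps $(h,2^{-l/2}y)$ to $y$ for all real $h,y$ with $|y|\le h$.
\end{lemma}
\begin{proofof}{Lemma~\ref{le:amp}}
Split $h$ into $h_i:=2^{(i-1-l)/2}h$, $i=1,\dots,l$. This is a contraction because $\sum_ih_i^2=(1-2^{-l})h^2$. Starting from $t_0:=2^{-l/2}y$, let
\begin{equation}
t_i:=\phi\Big(\frac{h_i+t_{i-1}}{\sqrt2}\Big)-\phi\Big(\frac{h_i-t_{i-1}}{\sqrt2}\Big).
\label{eq:amp}
\end{equation}
Each stage is an orthogonal map followed by a gate. If $t_{i-1}=2^{(i-1-l)/2}y$, then $|t_{i-1}|\le h_i$. Both arguments of $\phi$ are then nonnegative, so $t_i=\sqrt2\,t_{i-1}$. By induction, $t_l=y$.
\end{proofof}

This amplifier consumes its whole supply even when $y$ is small. With several outputs, or over several time steps, such waste would spoil the gain. The next proposition shows that almost all unspent energy can be recovered. Its proof is given in the appendix.

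\begin{proposition}\label{pr:static}
Let $F:\bbR^{n_\xi}\to\bbR^q$ be a static network with $m$ neurons, depth $r$, and $\|M\|_2\le L$, where $L\ge2$. Let $0<\eps<1$, let $J\ge\max\{n_\xi,(4q+3)/\eps\}$ be an integer, and put $R:=r\log(LJ)$. Then there is a strict circuit $\xi\mapsto(\tilde F(\xi),e(\xi))\in\bbR^q\times\bbR$ such that, whenever $|F(\xi)|^2\le(1-\eps)|\xi|^2$,
\begin{equation}
\tilde F(\xi)=F(\xi),\qquad |F(\xi)|^2+e(\xi)^2\ge(1-\eps)|\xi|^2 .
\label{eq:static}
\end{equation}
Its size is $m+O((n_\xi+q)J(R+J\log J))$ and its depth is $O(q(R+J\log^2J))$.
\end{proposition}

\subsection{Exact Realization with One Additional State}

We need a storage function that tolerates a small leak. We obtain it from the available storage of Willems \cite{Willems}. It is used only in the analysis, so no regularity is required.

\begin{lemma}\label{le:storage}
Suppose that \eqref{eq:level} holds. Put $\delta:=1-\gamma_0^2/\gamma^2$, $\eps:=\delta/(2\kappa^2)$, and $\alpha:=\gamma\sqrt{\eps\kappa}$. Then there is a function $V$ with $\alpha^2|x|^2\le V(x)\le\gamma^2\kappa|x|^2$ such that every trajectory satisfies
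\begin{equation}
V(x(k+1))+|y(k)|^2\le(1-\eps)\big(V(x(k))+\gamma^2|d(k)|^2\big).
\label{eq:storage}
\end{equation}
\end{lemma}
\begin{proofof}{Lemma~\ref{le:storage}}
Let $\gamma_1^2:=\gamma_0^2+\alpha^2\kappa=(1-\delta/2)\gamma^2$, and define
\[
V(x_0):=\sup_{T\ge0,\ d}\Big\{\alpha^2\sum_{k=0}^{T}|x(k)|^2+\sum_{k=0}^{T-1}\big(|y(k)|^2-\gamma_1^2|d(k)|^2\big)\Big\},\qquad x(0)=x_0 .
\]
For $T=0$ the expression equals $\alpha^2|x_0|^2$. For $T\ge1$ it is at most $\gamma_1^2\kappa|x_0|^2$ by \eqref{eq:level}. This proves both bounds on $V$. Fixing the first input and taking the supremum over the remaining ones gives
\[
V(x(k))\ge\alpha^2|x(k)|^2+|y(k)|^2-\gamma_1^2|d(k)|^2+V(x(k+1)).
\]
Now \eqref{eq:storage} follows from $\alpha^2|x|^2\ge\eps V(x)$ and $\gamma_1^2\le(1-\eps)\gamma^2$.
\end{proofof}

We can now state the main result.

\begin{theorem}\label{th:main}
For an operator $H$ and $\gamma>0$, the following statements are equivalent.
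\begin{itemize}
\item[(i)] $H$ is realized by a network that achieves level $\gamma$.
\item[(ii)] $H$ is realized by a network that satisfies the positive small-gain condition at level $\gamma$.
\item[(iii)] $H$ is realized by a network for which the LMI \eqref{eq:lmi} at level $\gamma$ is feasible.
\item[(iv)] $H$ is realized by a paired network at level $\gamma$.
\end{itemize}
Moreover, let $n,m,r,M,\gamma_0,\kappa$ be the data of the network in (i), and put
\[
\nu:=n+n_d+n_y,\quad \delta:=1-\frac{\gamma_0^2}{\gamma^2},\quad
J:=\Big\lceil\frac{14\nu\kappa^2}{\delta}\Big\rceil,\quad
L:=\max\{2,\|M\|_2,\gamma,\gamma^{-1}\},\quad R:=r\log(LJ).
\]
Then the network in (iv) can be chosen with $n+1$ states, $2m+O(\nu J(R+J\log J))$ neurons, and depth $O(\nu(R+J\log^2J))$.
\end{theorem}
\begin{proofof}{Theorem~\ref{th:main}}
(iv)$\Rightarrow$(iii). We have $E^TE=I-Q_0$ with $Q_0:=I\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\ge0$. With $\theta:=\|K\|_2<1$,
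\[
M^TM\preceq\theta^2\diag(I,\,I-Q_0,\,\gamma^2I)\prec\diag(I,\,I-\theta^2Q_0,\,\gamma^2I).
\]
Thus \eqref{eq:lmi} holds with $P=I$, $S=I$, and $Q=\theta^2Q_0$.

(iii)$\Rightarrow$(ii). This step and the next follow \cite{Ebihara21}. After rescaling the neurons we may assume $S=I$. The leading block of \eqref{eq:lmi} gives $A^TPA-P\prec0$, so $P\succ0$ and $A$ is Schur stable. By strictness, there is $\theta\in(0,1)$ such that the linear part satisfies
\[
x(k+1)^TPx(k+1)-x(k)^TPx(k)+|z(k)|^2+|y(k)|^2+w(k)^TQw(k)\le\theta^2\big(|w(k)|^2+\gamma^2|d(k)|^2\big).
\]
For $w\ge0$ the term with $Q$ is nonnegative, and summation gives \eqref{eq:psg}.

(ii)$\Rightarrow$(i). Fix $\theta_1\in(\theta,1)$. The linear part is causal and its free response decays exponentially. Hence there is $c$ such that, for every $x(0)$ and every $w\ge0$,
\[
\|z_\tau\|_2^2+\|y_\tau\|_2^2\le\theta_1^2\big(\|w_\tau\|_2^2+\gamma^2\|d_\tau\|_2^2\big)+c|x(0)|^2 .
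\]
In the network, $0\le w_i\le|z_i|$. Therefore $(1-\theta_1^2)\|w_\tau\|_2^2+\|y_\tau\|_2^2\le\theta_1^2\gamma^2\|d_\tau\|_2^2+c|x(0)|^2$. Since $A$ is Schur stable, \eqref{eq:level} follows with $\gamma_0=\theta_1\gamma$ and a large $\kappa$.

(i)$\Rightarrow$(iv). Take $V,\eps,\alpha$ from Lemma~\ref{le:storage}. Define a static network $F$ by
\[
F(\alpha x,\,e,\,\gamma d):=(\alpha x^+,\,y),
\]
where $x^+$ and $y$ are the next state and the output of the given network at $(x,d)$. The scalar $e$ is ignored by $F$. This network has $m$ neurons, depth $r$, and $n_\xi,q\le\nu$. Since $\alpha\le L$ and $1/\alpha\le L\sqrt J$, its coefficient matrix has norm at most $L^3\sqrt J$. Also $J\ge7\nu/\eps$, so Proposition~\ref{pr:static} applies and gives a strict circuit of the required size and depth.

Let the new state be $\tilde x\in\bbR^{n+1}$, and apply the circuit to $\xi(k):=(\tilde x(k),\gamma d(k))$. The first $n$ entries of $\tilde F(\xi(k))$, followed by $e(\xi(k))$, form $\tilde x(k+1)$. The remaining entries of $\tilde F(\xi(k))$ form the output. By Lemma~\ref{le:circuit}(a), this is a paired network at level $\gamma$.

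Drive both networks with the same input from the zero state. We claim that, for all $k$,
\begin{equation}
\tilde x(k)=(\alpha x(k),e_k)\ \text{ for some } e_k\in\bbR,\qquad |\tilde x(k)|^2\ge V(x(k)).
\label{eq:inv}
\end{equation}
This holds at $k=0$ since $V(0)=0$. If it holds at $k$, then \eqref{eq:storage} gives
\[
|F(\xi(k))|^2=\alpha^2|x(k+1)|^2+|y(k)|^2\le V(x(k+1))+|y(k)|^2\le(1-\eps)|\xi(k)|^2 .
\]
By \eqref{eq:static}, the circuit returns exactly $\alpha x(k+1)$ and $y(k)$, and
\[
|\tilde x(k+1)|^2+|y(k)|^2\ge(1-\eps)|\xi(k)|^2\ge V(x(k+1))+|y(k)|^2 .
\]
Thus \eqref{eq:inv} holds at $k+1$, and the two outputs agree at all times.
\end{proofof}

\begin{corollary}\label{co:standard}
The gain of the standard RNN \eqref{eq:rnn} equals the infimum of those $\gamma$ for which some equivalent network satisfies \eqref{eq:lmi}. The RNN is finite-gain stable if and only if some equivalent network has a Schur stable $A$ and $\|G_0\|_{2+}<1$.
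\end{corollary}
\begin{proofof}{Corollary~\ref{co:standard}}
Lemma~\ref{le:standard} and Theorem~\ref{th:main} give everything except the last ``if'' part. That part follows from the small-gain estimate $\|w_\tau\|_2\le\|z_\tau\|_2\le\|G_0\|_{2+}\|w_\tau\|_2+c\|d_\tau\|_2$ of \cite{Ebihara21}.
\end{proofof}

Statement (iv) is the counterpart of the contractive realization of an LTI system. For fixed layer sizes, the admissible parameters $(K,b)$ form a convex set. As the dimensions vary, these sets generate exactly the operators of the networks that achieve level $\gamma$.

\begin{remark}
The construction uses $M$, $b$, $\gamma$, $\gamma_0$, and $\kappa$, but not $V$. If \eqref{eq:level} is false for the chosen constants, the result is still a paired network at level $\gamma$, but it need not be equivalent to the given one. Theorem~\ref{th:main} therefore does not decide whether a given RNN is stable.
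\end{remark}

\begin{remark}\label{rem:clock}
Depth can be exchanged for a faster clock. Let the circuit above have depth $r'$. Write each $K_j$ with $0<j<r'$ as a product of two strict contractions, and put a unit delay between the factors. The layers now act in parallel and form a strict circuit of depth one. The resulting paired network has $D_{11}=0$, so its matrices $(A,B_1,C_1)$ pass the test of \cite{Ebihara21} as it stands. If it receives $d(k)$ at time $r'k$, it returns $y(k)$ at time $r'k+r'-1$.
\end{remark}

\subsection{Approximation of General Operators without Loss of Gain}

Fix $\bar d>0$ and let $\mathcal U:=\{d:\ |d(k)|\le\bar d\ \ \forall k\ge0\}$, with $d(k):=0$ for $k<0$. In the spirit of \cite{Boyd}, we say that $H$ has \emph{fading memory} on $\mathcal U$ if, for every $\sigma>0$, there are $T\ge1$ and a continuous map $\psi$ such that $|(Hd)(k)-\psi(d(k),\dots,d(k-T))|\le\sigma$ for all $d\in\mathcal U$ and $k\ge0$.

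\begin{theorem}\label{th:approx}
Suppose that $H$ has fading memory on $\mathcal U$ and that $\|(Hd)_\tau\|_2\le\gamma\|d_\tau\|_2$ for all $d\in\mathcal U$ and $\tau\ge0$. Then, for every $\sigma_0>0$, there is a paired network at level $\gamma$ whose output satisfies $|y(k)-(Hd)(k)|\le\sigma_0$ for all $d\in\mathcal U$ and $k\ge0$.
\end{theorem}
\begin{proofof}{Theorem~\ref{th:approx}}
Let $0<\sigma<1$. Feedforward ReLU networks with biases are dense in the continuous functions on a compact set \cite{Leshno}. We may therefore take $\psi$ above to be such a network. Apply the dead zone $t\mapsto\phi(t-\sigma)-\phi(-t-\sigma)$ to each entry of $\psi$, multiply by $1-\sigma$, and call the result $y(k)$. On $\mathcal U$ we obtain
\[
|y_i(k)|\le(1-\sigma)|(Hd)_i(k)|,\qquad
|y_i(k)-(Hd)_i(k)|\le2\sigma+\sigma|(Hd)_i(k)| .
\]
Fading memory makes $Hd$ uniformly bounded on $\mathcal U$. Hence the error is at most $\sigma_0$ for small $\sigma$.

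The first inequality and $H0=0$ show that the new map vanishes at the origin. By Remark~\ref{rem:bias}, it defines a network \eqref{eq:net} with state $x(k)=(d(k-1),\dots,d(k-T))$. Restrict the inputs to $\mathcal U$ and the states to those whose blocks have norm at most $\bar d$. This set of states is invariant, and each of its elements $x_0$ is reached from zero with input energy $|x_0|^2$. Each input sample stays in the state for $T$ steps. Thus \eqref{eq:level} holds for these inputs and states with $\gamma_0=(1-\sigma)\gamma$ and $\kappa=T$.

Take the supremum in Lemma~\ref{le:storage} over $\mathcal U$ only. The proof of (i)$\Rightarrow$(iv) then applies unchanged and gives a paired network at level $\gamma$ that reproduces $y$ on $\mathcal U$.
\end{proofof}

\section{Depth Analysis of Certified Realizations}

We now examine how many layers are needed, and whether the multiplier $Q$ is needed at all.

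\subsection{Upper Bound for Stability Certification}

If the value of $\gamma$ does not matter, a much smaller realization suffices.

\begin{theorem}\label{th:stab}
Suppose that the standard RNN \eqref{eq:rnn} is finite-gain stable and that $\mu:=\|G_0\|_2\ge1$. Put $r:=\lfloor2\log_2\mu\rfloor+2$. Then, for some $\gamma$, the RNN is equivalent to a paired network at level $\gamma$ with depth $r$, $n+1$ states, and $2mr+4(m+n)$ neurons.
\end{theorem}
\begin{proofof}{Theorem~\ref{th:stab}}
By Lemma~\ref{le:standard}, the RNN achieves some level $\gamma'$. Iterating \eqref{eq:storage} from $x(0)=0$ gives $|y(k)|^2\le\gamma'^2\sum_{j\le k}\rho^{2(k-j)}|d(j)|^2$ with $\rho:=\sqrt{1-\eps}$. Hence $w_i(k)\le h(k)$ for all $i$, where
\[
h(k):=\rho h(k-1)+\gamma'\sum_{i=1}^{m+n}\big(\phi(d_i(k))+\phi(-d_i(k))\big),\qquad h(-1):=0 .
\]
This signal requires one state and $2(m+n)$ gates. We place these gates in the first layer, together with $m$ gates for the original neurons.

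Let $l:=r-1$ and $\theta:=\mu2^{-l/2}<1$. By Lemmas~\ref{le:amp} and~\ref{le:circuit}(b), a strict circuit of size and depth $l$ maps $(h/\theta,w_i/\mu)$ to $w_i$. Use $m$ such circuits, call their joint output $\tilde w$, and replace $W_{\rm in}w$ in \eqref{eq:rnn} by $W_{\rm in}\tilde w$. By induction on time, $\tilde w=w$ and the new network is equivalent to the RNN. It has the stated dimensions, and its state matrix $\diag(\Lambda,\rho)$ is Schur stable.

Mark the gates for $h$, the original gates, and the amplifier gates by the superscripts $\mathrm h$, $\mathrm o$, and $\mathrm a$. Set $d=0$ and regard all gate outputs $p$ as free $l_2$ signals. Then $z^{\rm h}=0$, $\|z^{\rm o}\|_2\le\mu\|\tilde w\|_2$, and $m\|h\|_2^2/\theta^2\le c^2\|p^{\rm h}\|_2^2$ for some $c>0$. Lemma~\ref{le:circuit}(a) gives $\theta_1<1$ such that
\[
c^2\|z^{\rm h}\|_2^2+\mu^{-2}\|z^{\rm o}\|_2^2+\|z^{\rm a}\|_2^2
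\le\|\tilde w\|_2^2+\|z^{\rm a}\|_2^2
\le\theta_1^2\big(c^2\|p^{\rm h}\|_2^2+\mu^{-2}\|p^{\rm o}\|_2^2+\|p^{\rm a}\|_2^2\big).
\]
After rescaling the gates, the LTI map $p\mapsto z$ therefore has norm less than one. By the bounded real lemma, the matrix of $(x(k),p(k))\mapsto(x(k+1),z(k))$ is a strict contraction in suitable coordinates for the enlarged state.

Multiplying $x,z,p$ by one large constant preserves this block of $K$ and makes the block from $(x,p)$ to $y$ arbitrarily small. A large $\gamma$ then makes the columns belonging to $\gamma d$ arbitrarily small. Hence $\|K\|_2<1$.
\end{proofof}

\subsection{Lower Bounds}

For $\lambda\ge1$, consider the standard RNN with one state and two neurons
\begin{equation}
x(k+1)=\lambda\big(\phi(x(k)+s_1(k))-\phi(x(k)+s_2(k))\big)+v(k).
\label{eq:latch}
\end{equation}
It is finite-gain stable because $|x(k+1)|\le\lambda|s_1(k)-s_2(k)|+|v(k)|$. Its linear part has $\mu=2\lambda$.

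\begin{theorem}\label{th:lower}
Let a network of depth $r$ with Schur stable $A$ be equivalent to \eqref{eq:latch}. Then its linear part satisfies $\|G_0\|_2\ge1$. If $\|G_0\|_{2+}<1$, then $r>2\log_2\lambda$, that is, $r\ge\lfloor2\log_2\mu\rfloor-1$.
\end{theorem}
\begin{proofof}{Theorem~\ref{th:lower}}
We show that
\begin{equation}
0<t\le1\ \text{ and }\ t\|G_0\|_2<1\quad\Longrightarrow\quad t^r\lambda<1 .
\label{eq:claim}
\end{equation}
Let $\hat G(\zeta):=D_{11}+\sum_{k\ge1}C_1A^{k-1}B_1\zeta^k$ and $U(\zeta):=\diag(\zeta I,\dots,\zeta^rI)$, partitioned by layers. Put $\Gamma(\zeta):=U(\zeta)\hat G(\zeta^r)U(\zeta)^{-1}$. The powers of $\zeta$ in block $(i,j)$ of $\Gamma$ are $rk+i-j$, where $i>j$ if $k=0$. They are all positive, so $\Gamma$ is analytic on the closed unit disc and $\Gamma(0)=0$. On the unit circle, $U$ is unitary and $\|\Gamma(\zeta)\|_2\le\|G_0\|_2$. Schwarz's lemma gives $\|\Gamma(\zeta)\|_2\le t\|G_0\|_2$ for $|\zeta|=t$.

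Weight $w^{(j)}(k)$ and $z^{(j)}(k)$ by $t^{rk+j}$, and weight $d(k)$ and $y(k)$ by $t^{rk}$. In the weighted signals, $G_0$ has frequency response $U(t)\hat G(t^r\zeta)U(t)^{-1}$, $|\zeta|=1$. This matrix is unitarily similar to $\Gamma(t\zeta^{1/r})$. Hence the weighted norm of $G_0$ is less than one. The other channels have finite weighted norms because $A$ is Schur stable and $t\le1$.

The difference of two trajectories from $x(0)=0$ satisfies $|\Delta w_i|\le|\Delta z_i|$. The small-gain estimate on a finite horizon therefore gives a constant $c$, independent of $T$, such that
\[
\sum_{k=0}^Tt^{2rk}|\Delta y(k)|^2\le c\sum_{k=0}^Tt^{2rk}|\Delta d(k)|^2 .
\]
Take $s(k)\equiv(0,-1)$ in \eqref{eq:latch}. The input $v=0$ gives $x\equiv0$. An impulse $v(0)=\sigma:=\lambda^{-T}$ gives $x(k)=\lambda^{k-1}\sigma$ for $1\le k\le T$. Since the state of \eqref{eq:latch} is an entry of $y$, we obtain $\sum_{k=1}^T(t^r\lambda)^{2k}\le c\lambda^2$ for all $T$. This proves \eqref{eq:claim}.

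The choice $t=1$ shows that $\|G_0\|_2<1$ is impossible. Splitting a signal into its positive and negative parts gives $\|G_0\|_2\le\sqrt2\|G_0\|_{2+}$, as in \cite{Ebihara24}. If $\|G_0\|_{2+}<1$, we may thus take $t=1/\sqrt2$, which gives $\lambda<2^{r/2}$.
\end{proofof}

Diagonal scalings can be absorbed into the realization. Hence no realization of \eqref{eq:latch}, of any size or depth, satisfies \eqref{eq:lmi} with $Q=0$. The theorem also shows that the depth in Theorem~\ref{th:stab} cannot be reduced by more than three in general.

For a fixed network and fixed $\gamma_0,\kappa$, the depth in Theorem~\ref{th:main} grows at most like $\delta^{-1}\log^2(1/\delta)$ as $\gamma$ decreases to $\gamma_0$. The next result shows that the factor $\delta^{-1}$ is necessary.

\begin{theorem}\label{th:accuracy}
Suppose that a network of depth $r$ realizes the scalar operator $y(k)=|d(k)|$, whose gain is one, and satisfies \eqref{eq:psg} at a level $\gamma>1$. Then $r\ge(1-\delta)^2/\delta$, where $\delta:=1-\gamma^{-2}$.
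\end{theorem}
\begin{proofof}{Theorem~\ref{th:accuracy}}
We use time $0$ only. Replacing $d$ by $td$, dividing all signals by $t$, and letting $t\to\infty$ shows that $y(0)=|d(0)|$ remains true when the thresholds are set to zero. So assume $b=0$. Applying \eqref{eq:psg} to signals supported at time $0$ gives
\begin{equation}
|z|^2+y^2\le|w|^2+\gamma^2d^2\qquad(\forall w\ge0,\ \forall d\in\bbR),
\label{eq:time0}
\end{equation}
where $z=D_{11}w+D_{12}d$ and $y=D_{21}w+D_{22}d$.

Let $z_\pm,w_\pm$ be the actual signals for $d=\pm1$, and put $u_\pm:=w_\pm-z_\pm$. Then $u_\pm^Tw_\pm=0$, so \eqref{eq:time0} gives $|u_\pm|^2\le\gamma^2-1$.

Next, set the layers $j,\dots,r$ of $w_\pm$ to zero. This does not change the layers $1,\dots,j$ of $z_\pm$. Since $|w_\pm^{(i)}|\le|z_\pm^{(i)}|$ for all $i$, \eqref{eq:time0} gives $|w_\pm^{(j)}|\le|z_\pm^{(j)}|\le\gamma$. Hence $|w_\pm|^2\le r\gamma^2$.

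Finally, apply \eqref{eq:time0} to $w=w_++w_-$ and $d=0$. Here $y=2$ and $z=w-u_+-u_-$, so
\[
4\le|w|^2-|z|^2\le2w^T(u_++u_-)=2(w_+^Tu_-+w_-^Tu_+)\le4\gamma\sqrt{r(\gamma^2-1)} .
\]
Therefore $r\ge1/(\gamma^2(\gamma^2-1))=(1-\delta)^2/\delta$.
\end{proofof}

\subsection{Illustrative Example}

Take $\lambda=3$ in \eqref{eq:latch}. Then $\|G_0\|_2=6$ and $\|G_0\|_{2+}=3\sqrt2$. Under the constant input $s=(0,-1)$, $v=0$, both $x=0$ and $x=3$ are equilibria, so the RNN behaves as a latch. By Theorem~\ref{th:lower}, no equivalent network of depth at most three satisfies the positive small-gain condition.

The two neurons already form one gate. Its output $p=w_1-w_2$ satisfies $|p|\le h:=\phi(s_1-s_2)+\phi(s_2-s_1)$. Run \eqref{eq:amp} with $l=5$ and $t_0=p/\sqrt{32}$, and set $x(k+1)=3t_5(k)+v(k)$. Since $t_5=p$, this network of depth six with $14$ neurons is equivalent to the RNN. The squared loop gain charged by the certificate drops from $18$ to $18/32$. The argument of Theorem~\ref{th:stab}, with $3\sqrt2$ in place of $\mu$, gives $\|G_0\|_{2+}<1$ for the new network after rescaling.

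\section{Conclusion and Future Works}

We have shown that the positive small-gain condition and its LMI characterize the operators of ReLU networks that achieve a given level, provided that multilayer realizations are allowed. Although nonnegativity improves the gain of a fixed linear part by at most $\sqrt2$, it turns a class of incrementally stable networks into a complete one. We close with two questions that remain open.

\subsubsection{Size of the Realization}
The number of neurons in Theorem~\ref{th:main} is nearly quadratic in $1/\delta$, while Theorem~\ref{th:accuracy} gives only a linear lower bound. We also do not know the best dependence on $\kappa$ and on the dimensions. Whether training finds good paired networks of moderate size has not been tested.

\subsubsection{Realizations of Fixed Depth}
Theorem~\ref{th:lower} rules out a converse at any fixed depth, unless the clock is accelerated as in Remark~\ref{rem:clock}. An input-output description of the operators that can be certified at depth one is still missing.

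\section*{Appendix: Proof of Proposition~\ref{pr:static}}

Throughout, $J\ge7$ is an integer and $\beta:=\sqrt{1-1/J}$. We use two lemmas. The first collects the energy of a vector in one nonnegative signal. The second amplifies a scalar and returns the unspent supply.

\begin{lemma}\label{le:norm}
For $n_\xi\le J$, there is a circuit of size $O(n_\xi J\log J)$ and depth $O(J\log^2J)$ that maps every $\xi\in\bbR^{n_\xi}$ to a scalar $h\ge\beta|\xi|$.
\end{lemma}

\begin{lemma}\label{le:tap}
Let $0<\eta\le1$. There is a circuit that maps $(h,\eta y)$ to $(y,h')$ with
\[
h'\ge0,\qquad h'^2\ge(1-4/J)h^2-y^2,
\]
for all real $h,y$ such that $h\ge0$ and $y^2\le(1-4/J)h^2$. Its size is $O(J\log(J/\eta)+J^2\log J)$ and its depth is $O(\log(J/\eta)+J\log^2J)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{le:norm}}
Let $\ell:=1+\lceil\log_2n_\xi\rceil$ and $N:=10\ell J$. Consider the following step in the plane: rotate by $-\pi/N$, then apply $\phi$ to the second coordinate. It sends a nonzero point with polar angle $\vartheta\in[0,\pi]$ to a point with angle $\max\{\vartheta-\pi/N,0\}$, and it multiplies the length by at least $\cos(\pi/N)$. After $N$ steps, every point of the closed upper half-plane lies on the nonnegative first axis. Its squared length has been multiplied by at least
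\[
\big(1-\sin^2(\pi/N)\big)^N\ge1-\pi^2/N .
\]
Thus $N$ gates merge a real signal and a nonnegative signal into one nonnegative signal, losing at most the fraction $\pi^2/N$ of their energy.

Merge each $\xi_i$ with $0$, and then merge the results along a binary tree. This takes fewer than $2n_\xi$ merges on $\ell$ levels. The output satisfies $h\ge0$ and $h^2\ge(1-\pi^2/N)^\ell|\xi|^2\ge\beta^2|\xi|^2$.
\end{proofof}

\begin{proofof}{Lemma~\ref{le:tap}}
We cut the supply into small packets, send just enough of them to an amplifier, and collect the rest. The circuit has no thresholds, so the case $h=0$ is trivial. Assume $h>0$.

\emph{Step 1: control signals.} Split $h$ isometrically into $2J+1$ copies of $g:=h/\sqrt{2J+1}$. Put $c_i:=\beta\sqrt{2i}$. Define $t_1:=g$ and, for $2\le j\le J$,
\[
t_j:=-g+\frac{2}{c_{j-1}-c_{j-2}}\Big(\phi(|y|-c_{j-2}g)-\phi(|y|-c_{j-1}g)\Big).
\]
Then $|t_j|\le g$. Moreover, $t_j=g$ if $|y|\ge c_{j-1}g$, and $t_j=-g$ if $j\ge2$ and $|y|\le c_{j-2}g$.

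Since $|y|=\phi(y)+\phi(-y)$, the map $(g,y)\mapsto(t_1,\dots,t_J,y)$ is a static network of depth two with $J+2$ neurons and no thresholds. It has $O(J)$ nonzero coefficients, each of magnitude $O(\sqrt J)$. Attenuate one copy of $g$ to $\eta g$, and feed $(\eta g,\eta y)$ to the circuit given by Lemma~\ref{le:circuit}(c). By positive homogeneity and a further attenuation, we obtain $2^{-l/2}(t_1,\dots,t_J,y)$ for an integer $l=O(\log(J/\eta))$.

\emph{Step 2: routing.} Use $J$ further copies of $g$ as supplies in Lemma~\ref{le:amp} to obtain $t_1,\dots,t_J$. Combine these with the last $J$ copies of $g$ by the orthogonal maps
\[
a_j:=(g+t_j)/\sqrt2,\qquad a'_j:=(g-t_j)/\sqrt2 .
\]
Let $i\ge0$ be the integer with $c_ig\le|y|<c_{i+1}g$. We have
\begin{equation}
\beta^2(2J-4)g^2=\Big(1-\frac1J\Big)\Big(1-\frac5{2J+1}\Big)h^2\ge\Big(1-\frac4J\Big)h^2\ge y^2 ,
\label{eq:range}
\end{equation}
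so $i\le J-2$. Now $t_j=g$ for $j\le i+1$ and $t_j=-g$ for $j\ge i+3$. The vectors $a$ and $a'$ therefore satisfy
\[
\beta^2|a|^2\ge2\beta^2(i+1)g^2>y^2,\qquad
\beta^2|a'|^2\ge2\beta^2(J-i-2)g^2\ge\beta^2(2J-4)g^2-y^2 .
\]

\emph{Step 3: output.} Apply Lemma~\ref{le:norm} to $a$ and to $a'$. The first result is at least $|y|$. With it as the supply, Lemma~\ref{le:amp} turns $2^{-l/2}y$ into $y$. The second result is $h'$, which satisfies the required bound by \eqref{eq:range}.

The circuit consists of the $J+2$ gates of Step 1, $J+1$ amplifiers of size $l$, and two circuits from Lemma~\ref{le:norm}. The amplifiers of Step 2 act in parallel. This gives the stated size and depth.
\end{proofof}

\begin{proofof}{Proposition~\ref{pr:static}}
Split $\xi$ isometrically into $\beta\xi$ and $\xi/\sqrt J$. From the first part, Lemma~\ref{le:norm} produces $h_0\ge\beta^2|\xi|$.

The map $\xi'\mapsto F(\sqrt J\xi')/\beta$ is a static network whose coefficient matrix has norm at most $2\sqrt JL$. Hence Lemma~\ref{le:circuit}(c) produces $\eta f$ from the second part, where
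\[
f:=F(\xi)/\beta,\qquad \eta:=(4\sqrt JL)^{-(r+1)} .
\]
For $i=1,\dots,q$, apply the circuit of Lemma~\ref{le:tap} to $(h_{i-1},\eta f_i)$, and call its second output $h_i$.

Put $\omega:=1-4/J$. Then $\beta^6\omega^q\ge1-(4q+3)/J\ge1-\eps$. If $|F(\xi)|^2\le(1-\eps)|\xi|^2$, it follows that $|f|^2\le\beta^4\omega^q|\xi|^2\le\omega^qh_0^2$. We claim that
\[
h_i\ge0,\qquad h_i^2\ge\omega^ih_0^2-\sum_{j\le i}f_j^2\qquad(0\le i\le q).
\]
This is clear for $i=0$. If it holds for $i-1$, then
\[
\omega h_{i-1}^2\ge\omega^ih_0^2-\sum_{j<i}f_j^2\ge|f|^2-\sum_{j<i}f_j^2\ge f_i^2 .
\]
So Lemma~\ref{le:tap} applies, the $i$-th circuit returns exactly $f_i$, and the claim holds for $i$.

The whole circuit thus returns $(f,h_q)$ with $|f|^2+h_q^2\ge\beta^4\omega^q|\xi|^2$. By Lemma~\ref{le:circuit}(b) with $\theta=\beta$, a strict circuit returns $(F(\xi),\beta h_q)$, and
\[
|F(\xi)|^2+\beta^2h_q^2\ge\beta^6\omega^q|\xi|^2\ge(1-\eps)|\xi|^2 .
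\]
This is \eqref{eq:static}. Since $\log(J/\eta)=O(R)$, adding the sizes and depths of the parts gives the stated bounds.
\end{proofof}

\end{document}
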